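# A barrier to acceleration by dual-space inertia for split feasibility problems in Banach spaces, with a sharp threshold in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many inertial Bregman projection methods for the split feasibility problem extrapolate in the dual space. If the domain is unconstrained and such a method starts at the origin, the duality mapping sends each iterate into the span of the earlier gradients. We ask whether methods with this property can improve the worst-case exponent of the residual rate $n^{-1/p}$, which is already available without inertia. For the domain $L^p$, $2\le p<\infty$, and the class of strictly convex, 2-uniformly smooth data spaces, we prove that they can if and only if $p<4$. For $p\ge4$, the data space $\ell^2(\ell^p)$ and each $n$, we construct a problem on which all these methods leave a residual of at least $n^{-1/p-o(1)}$, whatever their step sizes, inertial parameters and memory. This bound survives every smooth renorming of the domain. For iterates in a prescribed ball, it also survives replacing the norm by a general Bregman function. For $p<4$, a nested inertial algorithm attains $O(n^{-1/p-c})$ with $c>0$, given bounds on the operator norm and on the distance to a solution. For $\sigma$-uniformly smooth data spaces, $1<\sigma\le2$, the threshold is $p=2\sigma$.

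**Mathematics Subject Classification.** 47J25, 46B07, 65K05, 90C25, 90C60.

**Keywords.** Split feasibility problem, inertial technique, Bregman distance, lower complexity bound, Banach space.

## 1. Introduction

Consider real Banach spaces $E_1,E_2$, a bounded linear operator $A:E_1\to E_2$, and nonempty closed convex sets $C\subset E_1$, $Q\subset E_2$. The split feasibility problem (SFP) of Censor and Elfving [5] asks for a point of
$$\Omega:=\{x\in C:\ Ax\in Q\}.$$
We assume that $\Omega\neq\emptyset$ and use the following notation:

- $2\le p<\infty$ and $1/p+1/q=1$;
- $r(x)=\operatorname{dist}(Ax,Q)$ is the residual, and $f=r^p/p$;
- $J$ is the duality mapping of $E_1$, that is, the derivative of $\|\cdot\|^p/p$;
- $\Delta(x,u)=\frac1p\|u\|^p-\frac1p\|x\|^p-\langle Jx,u-x\rangle$, and $\Pi_Cx$ minimizes $\Delta(x,\cdot)$ over $C$.

In Hilbert spaces, Byrne's CQ algorithm [4] applies the projected gradient method to $f$. López et al. [15] gave it a step size that does not involve $\|A\|$. Schöpfer, Schuster and Louis [20] carried the CQ algorithm to Banach spaces in the form
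$$x_{n+1}=\Pi_CJ^{-1}\big[Jx_n-\lambda_n\nabla f(x_n)\big],\tag{1}$$
and Wang [22] obtained strong convergence by adding a hybrid projection. Shehu, Vuong and Cholamjiak [21] then introduced inertia in the dual space:
$$\begin{cases}
w_n=J^{-1}[Jx_n+\alpha_n(Jx_n-Jx_{n-1})],\\
y_n=\Pi_CJ^{-1}\big[Jw_n-\rho_nf(w_n)^{p-1}\|\nabla f(w_n)\|^{-p}\nabla f(w_n)\big],\\
C_n=\{u:\Delta(y_n,u)\le\Delta(w_n,u)\},\\
Q_n=\{u:\langle Jx_0-Jx_n,x_n-u\rangle\ge0\},\\
x_{n+1}=\Pi_{C_n\cap Q_n}x_0.
\end{cases}\tag{2}$$

**Theorem 1.1** ([21]). *Suppose that $E_1$ is $p$-uniformly convex and uniformly smooth, that $\{\alpha_n\}$ is bounded, and that $\inf_n\rho_n(p-c_q\rho_n^{q-1}/q)>0$, where $c_q$ is the smoothness constant of $E_1^*$. Then the sequence (2) converges in norm to $\Pi_\Omega x_0$.*

The purpose of the inertial term is speed. The experiments in [21], which are carried out in Hilbert spaces, do show a gain, but Theorem 1.1 gives no rate. Without inertia, (1) reaches a residual $O(n^{-1/p})$; see Lemma 2.3. In Hilbert spaces, Nesterov's extrapolation [18] improves $n^{-1/2}$ to $n^{-1}$. Faster rates are known for $p>2$ as well.

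**Theorem 1.2** (Nemirovskii and Nesterov [16]; see [10, Sect. 4.1]). *Let $1<\sigma\le2$, and let $F$ be convex on $\ell^p_N$ with $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|^{\sigma-1}$. There is a first-order method that minimizes $F$ over the unit ball with error at most $c(p)Ln^{-(\sigma+\sigma/p-1)}$ after $n$ steps.*

If $E_2$ is $\sigma$-uniformly smooth, this gives the dimension-free residual rate
$$n^{-(1+1/p-1/\sigma)}.\tag{3}$$
However, accelerated methods of this kind evaluate gradients at *primal* averages of earlier points; see also [11]. Methods (1) and (2) form all their combinations in the *dual* space. The two operations coincide in Hilbert spaces with $p=2$. Our purpose is to decide whether dual combinations alone can accelerate outside Hilbert spaces.

Let $E_1=L^p$, and let $E_2$ range over the strictly convex, $\sigma$-uniformly smooth spaces. We show that methods of this dual type can improve the worst-case exponent $1/p$ **if and only if $p<2\sigma$**. In particular, for $p\ge4$ and $E_2=\ell^2(\ell^p)$, the plain method (1) is optimal among them up to a factor $n^{o(1)}$, although (3) is better by a factor $\sqrt n$. The lower bound uses only the finite representability of $\ell^q$ in $E_1^*$, so renorming cannot remove it.

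The closest lower bounds known to us are the following.

- Guzmán and Nemirovski [10] proved that Theorem 1.2 is optimal among all local methods. We borrow their device, rooted in [17], of smoothing a maximum of terms with staggered offsets.
- Dragomir, Taylor, d'Aspremont and Bolte [6] excluded acceleration under relative smoothness, using a Bregman function built together with the objective. Aguirre and Ostrovskii [1] treat smoothness relative to the entropy.
- Goujaud, Taylor and Dieuleveut [8] excluded acceleration for the Euclidean heavy ball method.

Here the geometry is given in advance, the objective is smooth with respect to the norm, and acceleration is possible, but not by dual combinations. The new ingredient is a tree of constraints. Because $J^{-1}$ is nonlinear, correcting one constraint violates a whole family of others.

Section 2 defines the class of methods and collects lemmas. Section 3 contains the lower bound and the accelerated algorithm. Applications and examples follow in Sects. 4 and 5.

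## 2. Preliminaries and lemmas

Throughout, $E_1$ is reflexive and smooth, and $E_2$ is reflexive, smooth and strictly convex. For $\sigma>1$, the convex function $r^\sigma$ lies below $u\mapsto\|Au-P_QAx\|^\sigma$ and agrees with it at $x$, where $P_Q$ is the metric projection. Hence $r^\sigma$ is Gâteaux differentiable, and its gradient spans the same subspace as $\nabla f(x)$.

If $E_2$ is $\sigma$-uniformly smooth, the same comparison and Xu's inequality [23] show that $F=r^\sigma$ satisfies
$$F(u)\le F(x)+\langle\nabla F(x),u-x\rangle+L\|u-x\|^\sigma\tag{4}$$
for every $L\ge c(E_2,\sigma)\|A\|^\sigma$.

For $1<\sigma\le p$, put $Y_\sigma=\ell^\sigma(\ell^p)$. This space is $p$-uniformly convex and $\min\{\sigma,2\}$-uniformly smooth [14, Theorem 1.f.1].

**Definition 2.1.** An SFP is *normalized* if $C=E_1$, $\|A\|\le1$, and $\Omega$ meets the closed unit ball. A sequence $\{x_k\}_{k\ge0}$ is a *dual span sequence* if $x_0=0$ and
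$$Jx_k\in\operatorname{span}\{\nabla f(x_0),\dots,\nabla f(x_{k-1})\},\qquad k\ge1.$$
A *Bregman function* here means a convex, Gâteaux differentiable $h:E_1\to\mathbb R$ that is bounded on bounded sets and satisfies
$$\lim_{\|x\|\to\infty}\frac{h(x)}{\|x\|}=\infty,\qquad \inf_{\|x\|=t}\big[h(x)-h(0)-\langle\nabla h(0),x\rangle\big]>0\quad(t>0).$$
An *$h$-dual span sequence* is defined as above, with $\nabla h(x_k)-\nabla h(0)$ in place of $Jx_k$.

The coefficients in the span are unrestricted and may be chosen with full knowledge of $A$ and $Q$. Changing the gauge of the duality mapping does not change the class.

**Lemma 2.2.** *Let $C=E_1$ and $x_0=x_1=0$ in (2). For any parameters $\alpha_k,\rho_k$, the points $w_1,\dots,w_n$, followed by any one of $w_{n+1},y_n,x_{n+1}$, form a dual span sequence.*

*Proof.* The sets $C_n$ and $Q_n$ are defined by linear inequalities with normals $Jw_n-Jy_n$ and $Jx_0-Jx_n$. The vector $Jx_0-Jx_{n+1}$ lies in the normal cone of their intersection, so it is a linear combination of these normals. The claim follows by induction. $\square$

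The same argument covers (1), multi-step dual inertia, dual Halpern steps anchored at $0$, and shrinking projection methods that retain all earlier half-spaces.

**Lemma 2.3.** *Let $E_1$ be $p$-uniformly convex and uniformly smooth. In (1), take $\lambda_k=\rho f(x_k)^{p-1}\|\nabla f(x_k)\|^{-p}$, where $c_0:=\rho(p-c_q\rho^{q-1}/q)>0$. Then, for $z\in\Omega$,*
$$\min_{k<n}r(x_k)\le p\|A\|\Big(\frac{\Delta(x_0,z)}{c_0n}\Big)^{1/p}.$$

*Proof.* We may assume that $r(x_k)>0$ for $k<n$. Inequality (22) of [21] gives
$$\Delta(x_{k+1},z)\le\Delta(x_k,z)-c_0f(x_k)^p/\|\nabla f(x_k)\|^p.$$
Use $\|\nabla f\|\le\|A\|r^{p-1}$ and sum over $k$. $\square$

Recall that $\ell^q$ is *finitely representable* in a space if every $\ell^q_N$ embeds in it with distortion arbitrarily close to one. Every finite-dimensional subspace of an $L^q$ space then embeds in the same way. By Krivine's theorem [12], it suffices to have embeddings of the $\ell^q_N$ with bounded distortion. The property is therefore invariant under renorming.

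The next lemma is needed only for general Bregman functions. The statement for several functions follows by iterating the one for a single function.

**Lemma 2.4** ([19]; see also [7]). *Given $N',k\in\mathbb N$ and $\varepsilon>0$, there is $N$ with the following property. For any $k$ real 1-Lipschitz functions on the unit sphere of $\ell^q_N$, there is a subspace isometric to $\ell^q_{N'}$ on whose unit sphere each of them has oscillation at most $\varepsilon$.*

**Lemma 2.5.** *There is $K=K(p)\ge2$ such that, for $x,u,v\in L^p(\mu)$ and $0\le\tau\le1$,*

(i) $\|u-x\|^p\le K\Delta(x,u)$;

(ii) $\Delta(x,u)\le K\big(\Delta(x,v)+\min\{\Delta(v,u),\Delta(u,v)\}\big)$;

(iii) $\Delta(x,(1-\tau)v+\tau u)\le K\big(\Delta(x,v)+\tau^2\Delta(x,u)\big)$.

*Proof.* Put $G(x)=|x|^{p/2}\operatorname{sign}x$. For real $x,u$,
$$\Delta(x,u)=(p-1)(u-x)^2\int_0^1(1-\lambda)|x+\lambda(u-x)|^{p-2}\,d\lambda,$$
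$$(G(u)-G(x))^2=\frac{p^2}4(u-x)^2\Big(\int_0^1|x+\lambda(u-x)|^{p/2-1}\,d\lambda\Big)^2.$$
Both coefficients of $(u-x)^2$ are continuous and positive off the origin, and homogeneous of degree $p-2$. Integrating, we obtain, with constants depending only on $p$,
$$\Delta(x,u)\asymp\|G(u)-G(x)\|_2^2\asymp\int\big(|x|^{p-2}|u-x|^2+|u-x|^p\big)\,d\mu.$$
The middle expression gives (ii), and the last gives (i) and (iii). $\square$

Finally, suppose that $E_1$ is uniformly convex and that $a$ is a continuous affine function. The minimizer of $a+\Delta(w,\cdot)$ over $C$ is $w^+=\Pi_CJ^{-1}(Jw-\nabla a)$. Its optimality condition gives
$$a(u)+\Delta(w,u)\ge a(w^+)+\Delta(w,w^+)+\Delta(w^+,u),\qquad u\in C.\tag{5}$$

## 3. Main results

### 3.1. A lower bound for dual span sequences

In this subsection $p>2$ and $1<\sigma\le p$.

**A scalar nonlinearity.** Put $\psi(s)=|s|^{q-1}\operatorname{sign}s$, so that $|\psi(s)-\psi(s')|\le2|s-s'|^{q-1}$. Let $\theta$ be a random variable with density $1/6$ on $[-2,0]$ and $2/3$ on $[0,1]$. Then
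$$\mathbb E\theta=0,\qquad \mathbb E|\theta|=\tfrac23,\qquad \mathbb E|\theta|^q\le\tfrac43,\qquad \kappa:=\mathbb E\psi(\theta)=\frac{4-2^q}{6q}\in\big(0,\tfrac13\big).$$
Define
$$\Psi(s)=\mathbb E\psi(\theta+s),\qquad \mathcal N(u)=\kappa-\tfrac12[\Psi(u)+\Psi(-u)].$$
The function $\Psi$ is 2-Lipschitz, because
$$\Psi'(s)=\tfrac23[\psi(s+1)-\psi(s)]+\tfrac16[\psi(s)-\psi(s-2)].$$
Also, $\Psi(u)+\Psi(-u)=\mathbb E[\psi(u+\theta)-\psi(u-\theta)]$ has modulus at most $2\mathbb E|2\theta|^{q-1}\le8/3$. Since $q<2$, it tends to zero as $|u|\to\infty$. Thus there is $u_0\ge1$ such that
$$\mathcal N(0)=0,\qquad|\mathcal N|\le2,\qquad\mathcal N(u)\ge\kappa/2\quad\text{for }|u|\ge u_0.\tag{6}$$

**Parameters.** Fix integers $b\ge3$ and $d\ge1$, and put $\gamma=\kappa/(8b)$. Let $m$ be the least positive integer with
$$4mu_02^{1-m}\le\gamma/4.\tag{7}$$
Set $\mathcal T=\{1,2^{-1},\dots,2^{1-m}\}$ and
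$$\Lambda=\frac{32mu_0}{\kappa},\quad W_0=16d\Lambda^d,\quad\delta=\frac{\gamma}{16W_0},\quad\eta=\frac1{10}\Big(\frac{\delta}{37}\Big)^{p-1},\quad M=\frac{3\cdot2^d}{\eta}.$$

**A forest.** The nodes of level one are the roots $j=1,\dots,b$. A node $\nu$ of level $l<d$ has the children $\mu=(\nu,t,j)$, where $t\in\mathcal T$ is the *scale* and $j\in\{1,\dots,b\}$ is the *index*. Each node has a mass $e$, a weight $\omega$ and a time $\iota$. For a root $j$ and for a child $\mu=(\nu,t,j)$, these are
$$e_j=1/b,\qquad\omega_j=1,\qquad\iota(j)=(j-1)b^{d-1},$$
$$e_\mu=e_\nu t^2/b,\qquad\omega_\mu=\Lambda t\,\omega_\nu,\qquad\iota(\mu)=\iota(\nu)+(j-1)b^{d-l-1}.$$
The total mass is at most $2^d$. Let $I$ consist of the nodes and one further symbol $*$, with $e_*=M$ and $\omega_*=1/\eta$.

Two nodes belong to the same *group* if they have the same level and the same sequence of scales along their paths from the roots. The symbol $*$ forms its own group. Mass and weight are constant on each group, and there are at most $(m+1)^d$ groups.

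**A subspace of $L^q$.** Let $\Sigma$ be the disjoint union of an atom $\Sigma_*$ of measure $M$ and cells $\Sigma_\nu$ of measure $e_\nu$, one for each node. With respect to its normalized measure, each cell carries a copy of $\theta$ and an independent symmetric sign $\chi$. Define the following functions.

- The function $g_*$ equals $1$ on $\Sigma_*$ and $\theta$ on every cell.
- The function $g_\nu$ equals $1$ on $\Sigma_\nu$, equals $\chi/t$ on the cell of each child $(\nu,t,j)$, and vanishes elsewhere.

They are linearly independent. Let $V\subset L^q(\Sigma)$ be their span, and put
$$V_k=\operatorname{span}\big(\{g_*\}\cup\{g_\nu:\iota(\nu)<k\}\big).$$
We regard elements of $L^p(\Sigma)$ as functionals on $V$. For $X\in V^*$ and $\nu\in I$, put
$$X^\dagger=\psi(g_*)+\sum_{j=1}^b(-1)^j\mathbf 1_{\Sigma_j},\qquad L_\nu(X)=\frac{\langle g_\nu,X\rangle}{e_\nu},\qquad z_\nu(X)=L_\nu(X-X^\dagger).$$
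Then $z:V^*\to\mathbb R^I$ is an affine isomorphism.

**Lemma 3.1.** *Let $v=s_*g_*+\sum_\nu s_\nu g_\nu$, $\lambda=\psi(s_*)$ and $z'=z(\psi(v))$. Let $\bar z$ be the corresponding vector with $s_*$ replaced by $1$. Put $a_j=1$ for roots, and $a_\mu=|\mathcal N(s_\nu/t)|$ for $\mu=(\nu,t,j)$. Then, for every node $\nu$,*

(i) $\big||\bar z_\nu|-a_\nu\big|\le4m|s_\nu|$;

(ii) $|z'_\nu-\bar z_\nu|\le36\max\{|\lambda-1|^{q-1},|\lambda-1|\}$;

(iii) $|z'_*-(\lambda-1)|\le\eta(|\lambda|+1)$.

*Proof.* Put $u_\mu=s_\nu/t$ and $c_\mu=0$ for $\mu=(\nu,t,j)$. For roots, put $u_j=0$ and $c_j=(-1)^j$. On $\Sigma_\nu$ we have $v=s_*\theta+s_\nu+\chi u_\nu$. Hence
$$\bar z_\nu=\frac{\Psi(s_\nu+u_\nu)+\Psi(s_\nu-u_\nu)}2-\kappa-c_\nu+\sum_{\mu=(\nu,t,j)}\frac t{2b}\Big[\Psi\Big(s_\mu+\frac{s_\nu}t\Big)-\Psi\Big(s_\mu-\frac{s_\nu}t\Big)\Big].$$
At $s_\nu=0$ this equals $-\mathcal N(u_\nu)-c_\nu$, whose modulus is $a_\nu$. As a function of $s_\nu$, it is $(2+2m)$-Lipschitz. This proves (i).

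Replacing $s_*$ by $1$ changes $\psi(v)$ by at most $4|s_*-1|^{q-1}$ on the cells. Since $\int|g_\nu|\le3e_\nu$, we get $|z'_\nu-\bar z_\nu|\le12|s_*-1|^{q-1}$. If $|\lambda-1|\le1$, then $|s_*-1|\le(p-1)2^{p-2}|\lambda-1|$, and so $|s_*-1|^{q-1}\le3|\lambda-1|^{q-1}$. Otherwise, $|s_*-1|^{q-1}\le|\lambda|+1\le3|\lambda-1|$. This proves (ii).

For every real $w$, the identity $\mathbb E\theta=0$ gives
$$|\mathbb E\,\theta\psi(s_*\theta+w)|=|\mathbb E\,\theta[\psi(s_*\theta+w)-\psi(w)]|\le2|\lambda|\,\mathbb E|\theta|^q\le3|\lambda|.$$
On each cell we also have $|\mathbb E\,\theta X^\dagger|\le3$. Thus the cells contribute at most $3\cdot2^d(|\lambda|+1)/M$ to $z'_*$ in modulus, while the atom contributes $\lambda-1$. This proves (iii). $\square$

**A convex function.** For $y\in\mathbb R^I$, define from the leaves upwards
$$P_\nu(y)=|y_\nu|+\max\Big(\{0\}\cup\{\Lambda t(P_\mu(y)-j\gamma):\mu=(\nu,t,j)\}\Big),$$
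and put
$$P=\max\{0,P_1-\gamma,\dots,P_b-b\gamma\},\qquad W(y)=\max_{\nu\in I}\omega_\nu|y_\nu|,\qquad\varphi=\max\{P,\,2dW-W_0\}.$$
The function $\varphi$ is convex and nonnegative, and $\varphi(0)=0$. Induction over the levels gives $|P(y)-P(y')|\le dW(y-y')$. Consequently,
$$P\le dW,\qquad\sum_{\nu\in I}|\zeta_\nu|/\omega_\nu\le2d\quad\text{for }\zeta\in\partial\varphi(y).\tag{8}$$

The next lemma is the central step. Whatever is gained at a node by using the direction $g_\nu$ is lost again at its children of scale comparable to $|s_\nu|$.

**Lemma 3.2.** *In the setting of Lemma 3.1, let $v\in V_k$. Suppose that $y\in\mathbb R^I$ satisfies*
$$|y_\nu-\bar z_\nu|\le\delta H\quad\text{for all nodes }\nu,\qquad\text{where }H=W_0+\varphi(y).\tag{9}$$
*Then every $\zeta\in\partial\varphi(y)$ has $\zeta_\nu=0$ whenever $\iota(\nu)>k$.*

*Proof.* We show that each of the two terms defining $\varphi$, if it is active at $y$, is independent of these coordinates near $y$.

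Suppose first that $\varphi(y)=2dW(y)-W_0$, so that $W(y)=H/(2d)$. If $\iota(\nu)>k$, then $s_\nu=0$ and $|\bar z_\nu|=a_\nu\le2$. Therefore
$$\omega_\nu|y_\nu|\le\Lambda^d(2+\delta H)=\frac{W_0}{8d}+\frac{\gamma H}{256d}<W(y),$$
and $W$ does not depend on these coordinates near $y$.

Suppose next that $\varphi(y)=P(y)$. Then $2dW(y)-W_0\le dW(y)$ by (8), so $\varphi(y)\le W_0$. Hence (9) gives $|y_\nu-\bar z_\nu|\le\gamma/8$ for all nodes. We claim that, for a node $\nu$ of level $l$,
$$\iota(\nu)\ge k\ \Longrightarrow\ P_\nu(y)\le a_\nu+\gamma/8,\tag{10}$$
$$\iota(\nu)+b^{d-l}>k\ \Longrightarrow\ P_\nu(y)\ge a_\nu-\gamma/2.\tag{11}$$

If $\iota(\nu)\ge k$, the coefficients $s$ vanish at $\nu$ and at all its descendants. Thus $\bar z_\mu=0$ for each proper descendant $\mu$. By induction from the leaves, $P_\mu(y)=|y_\mu|\le\gamma/8$. It follows that $P_\nu(y)=|y_\nu|$, which proves (10).

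We prove (11) by induction from the leaves. If $|s_\nu|<u_02^{1-m}$, then Lemma 3.1(i) and (7) give $P_\nu(y)\ge|y_\nu|\ge a_\nu-3\gamma/8$. This covers the leaves, for which the hypothesis forces $s_\nu=0$.

Otherwise, let $t$ be the largest element of $\mathcal T$ with $u_0t\le|s_\nu|$. The child $\mu=(\nu,t,b)$ satisfies
$$\iota(\mu)+b^{d-l-1}=\iota(\nu)+b^{d-l}>k,$$
and $a_\mu\ge\kappa/2$ by (6). The induction hypothesis yields $P_\mu(y)-b\gamma\ge\kappa/4$. Hence
$$P_\nu(y)\ge|y_\nu|+8mu_0t.$$
If $t=1$, the right side exceeds $2\ge a_\nu$. If $t<1$, then $|s_\nu|<2u_0t$, so Lemma 3.1(i) gives $|y_\nu|\ge a_\nu-8mu_0t-\gamma/8$. This proves (11).

Now let $\iota(\nu)>k$, and let $\mu$ be the first node with time greater than $k$ on the path from the root to $\nu$. Its index $j$ is at least two. Let $\mu'$ be obtained from $\mu$ by replacing $j$ with $j-1$. Then $a_{\mu'}=a_\mu$, and (11) applies to $\mu'$. Together with (10), this gives
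$$P_{\mu'}(y)-(j-1)\gamma\ge a_\mu+\gamma/2-j\gamma>P_\mu(y)-j\gamma.$$
Thus the term containing $P_\mu$ is strictly inactive in the maximum where it occurs. Deleting all such terms leaves $P$ unchanged near $y$ and removes every coordinate with time greater than $k$. $\square$

**The split feasibility problem.** Let $U:V\to E_1^*$ be linear, with $\|v\|\le\|Uv\|\le2\|v\|$. Put
$$R=4M^{1/p},\qquad S=RU^*:E_1\to V^*,\qquad c_A=\frac1{2R(m+1)^{d+1}},\qquad\varepsilon^\sigma=\frac{\eta^{\sigma-1}}{2d}\min_{\nu\in I}\frac{e_\nu^{\sigma/p}}{\omega_\nu}.$$
Define $D:\mathbb R^I\to Y_\sigma$ by $Dy=(e_\nu^{1/p}y_\nu)_{\nu\in I}$, placing each group in its own $\ell^p$ summand. Let $\mathbf e$ be a unit vector in one further summand. With $\mathbf L=(L_\nu)_{\nu\in I}$, set $C=E_1$ and
$$Ax=c_AD\mathbf L(Sx),\qquad Q=\big\{c_A\big(D(y+\mathbf L(X^\dagger))+w\mathbf e\big):\ y\in\mathbb R^I,\ w\ge\varepsilon\varphi(y)\big\}.\tag{12}$$
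Given $\delta_0\in(0,1)$, call $x\in E_1$ *$k$-aligned* if either $\|Sx\|\le\delta_0$, or $\langle v,Sx\rangle\ge(1-\delta_0)\|Sx\|$ for some unit vector $v\in V_k$.

**Lemma 3.3.** *Problem (12) is normalized. There is $\delta_0\in(0,1)$, independent of $E_1$ and $U$, such that every $k$-aligned point $x$ satisfies $\nabla f(x)\in UV_{k+1}$. If also $k\le b^{d-1}$, then $r(x)\ge c_A\varepsilon/2$.*

*Proof.* *Normalization.* Since $|X^\dagger|\le3$ on the cells, we have $\|X^\dagger\|_p\le R$. The Hahn–Banach theorem and reflexivity give $x^\dagger$ with $Sx^\dagger=X^\dagger|_V$ and $\|x^\dagger\|\le1$. As $\varphi(0)=0$, this point is a solution.

For $x\in E_1$, extend $Sx$ to $X\in L^p(\Sigma)$ with $\|X\|_p=\|Sx\|\le2R\|x\|$. For nodes, $\|g_\nu\|_q^q\le e_\nu(1+\sum_tt^{2-q})\le(m+1)e_\nu$, and the last bound also holds for $*$. Hölder's inequality gives
$$e_\nu^{1/p}|L_\nu(X)|\le(m+1)\|X\mathbf 1_{\operatorname{supp}g_\nu}\|_p.$$
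The supports are disjoint within each group. Summing over the groups yields $\|A\|\le1$.

*The projection.* Write $z=z(Sx)$. Then $r(x)^\sigma=c_A^\sigma\Phi(z)$, where
$$\Phi(z)=\min_y\big\{\|D(z-y)\|^\sigma+\varepsilon^\sigma\varphi(y)^\sigma\big\}.$$
Let $y$ be the minimizer. Since $\|D\cdot\|^\sigma$ is differentiable, so is $\Phi$. For some $\zeta\in\partial\varphi(y)$,
$$\nabla\Phi(z)=\nabla(\|D\cdot\|^\sigma)(z-y)=\sigma\varepsilon^\sigma\varphi(y)^{\sigma-1}\zeta.\tag{13}$$
Consider a group with mass $e$ and weight $\omega$, and let $\varrho$ be the maximum of $|z_\nu-y_\nu|$ on it. Pair (13) with the restriction of $z-y$ to this group. By (8),
$$e^{\sigma/p}\varrho^\sigma\le2d\,\omega\,\varepsilon^\sigma\varphi(y)^{\sigma-1}\varrho.$$
The choice of $\varepsilon$ therefore gives, for every $x$,
$$\|z-y\|_\infty\le\eta\varphi(y).\tag{14}$$

*Aligned points.* Let $x$ be $k$-aligned. By the uniform convexity of $L^p$, a unit vector that almost norms a unit vector $v\in L^q$ is close to $\psi(v)$. After rescaling $v$, or taking $v=0$ if $\|Sx\|\le\delta_0$, we obtain $v\in V_k$ with
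$$\|Sx-\psi(v)\|_{V^*}\le\delta_1(1+\|Sx\|),$$
where $\delta_1\to0$ as $\delta_0\to0$.

Put $H=W_0+\varphi(y)$. Since $W(y)\le H$, inequality (14) and finite dimensionality give $1+\|Sx\|\le c'H$, with $c'$ independent of $x$, $U$ and $E_1$. Hence, for a sufficiently small $\delta_0$, the vector $z'=z(\psi(v))$ satisfies $\|z'-z\|_\infty\le\eta H$. Thus $\|z'-y\|_\infty\le2\eta H$.

Since $|y_*|\le\eta W(y)\le\eta H$, Lemma 3.1(iii) gives
$$|\lambda-1|\le3\eta H+\eta(|\lambda-1|+2),$$
and so $|\lambda-1|\le10\eta H$. By Lemma 3.1(ii),
$$|y_\nu-\bar z_\nu|\le2\eta H+36(10\eta)^{q-1}H\le\delta H$$
for all nodes. This is (9). By (13), $\nabla f(x)$ is a multiple of $U\sum_{\nu\in I}\zeta_\nu g_\nu/e_\nu$, which lies in $UV_{k+1}$ by Lemma 3.2.

Finally, let $k\le b^{d-1}$. The last root has $s_b=0$, so $|\bar z_b|=1$. Either $\varphi(y)>W_0$, or (9) gives
$$\varphi(y)\ge|y_b|-b\gamma\ge1-\gamma/8-\kappa/8.$$
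In both cases $r(x)\ge c_A\varepsilon\varphi(y)\ge c_A\varepsilon/2$. $\square$

**Theorem 3.4.** *Let $p>2$ and $1<\sigma\le p$. Let $E_1$ be a reflexive smooth Banach space such that $\ell^q$ is finitely representable in $E_1^*$, and let $E_2=\ell^\sigma(\ell^p)$. There is $c=c(p,\sigma)$ such that the following hold for every $n\ge16$, with*
$$\beta=\max\Big\{\frac1p,\ \frac3p-\frac1\sigma\Big\},\qquad\varepsilon_n=n^{-\beta}\exp\big(-c\sqrt{\log n\,\log\log n}\big).$$

(a) *There is a normalized SFP on which every dual span sequence satisfies $r(x_k)\ge\varepsilon_n$ for all $k\le n$.*

(b) *For every Bregman function $h$ and every $R_0>0$, there is a normalized SFP on which the same bound holds for every $h$-dual span sequence with $\max_{k\le n}\|x_k\|\le R_0$.*

(c) *If $E_1=L^p[0,1]$, the problem in (a) can be chosen so that $r\ge\varepsilon_n$ on the whole linear span of $x_0,\dots,x_n$.*

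*Proof.* Take $b=\lceil\exp\sqrt{\log n\log\log n}\rceil$, and let $d$ be the least integer with $b^{d-1}\ge n$. By (7) and the minimality of $m$, we have $m=O(\log b)$ and $2^m=O(b\log b)$. Consequently, the logarithms of $\Lambda^d$, $1/\eta$ and $1/c_A$ are
$$O(\log b+d\log\log b)=O\big(\sqrt{\log n\log\log n}\big).$$
If a node has level $l$ and the product of its scales is $\tau\in[2^{-md},1]$, then
$$e_\nu^{\sigma/p}/\omega_\nu=\tau^{2\sigma/p-1}\,b^{-l\sigma/p}\,\Lambda^{1-l}.\tag{15}$$
For $*$, this ratio is at least $\eta$. Hence
$$\varepsilon\ge\frac{\eta}{2d\Lambda^d}\,b^{-d/p}\,2^{-md(2/p-1/\sigma)_+}.$$
Since $b^d\le nb^2$, we obtain $c_A\varepsilon/2\ge\varepsilon_n$ for a suitable $c$. It remains to choose $U$.

(a) Choose $U$ with $\|v\|\le\|Uv\|\le(1+\delta_0)\|v\|$. If $Jx$ is a positive multiple of $Uv$ for a unit vector $v\in V_k$, then
$$\langle v,U^*x\rangle=\|Uv\|\,\|x\|\ge\|U^*x\|/(1+\delta_0).$$
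Thus $Jx\in UV_k$ implies that $x$ is $k$-aligned. By Lemma 3.3 and induction, every dual span sequence satisfies $Jx_k\in UV_k$. The same lemma gives the residual bound.

(b) Subtracting an affine function, we may assume that $h(0)=0$ and $\nabla h(0)=0$. The conjugate $h^*$ is bounded, hence Lipschitz, on bounded sets. Since $\nabla h$ is bounded on bounded sets and $\langle\nabla h(x),x\rangle\ge h(x)$, there are $0<r_0<r_1$ such that
$$r_0\le\|\nabla h(x)\|\le r_1\quad\text{whenever}\quad\delta_0/(2R)\le\|x\|\le R_0.$$
Put $\varepsilon'=r_0\delta_0^2/(2R)$. We can choose $U$ so that
$$|h^*(Uw)-h^*(Uv)|\le\varepsilon'\quad\text{whenever}\quad\|w\|=\|v\|\in[r_0/2,r_1].\tag{16}$$
Indeed, first embed $V$ almost isometrically into some $\ell^q_{N'}$. For large $N$, take $U_0:\ell^q_N\to E_1^*$ with $\|w\|\le\|U_0w\|\le\frac32\|w\|$. Apply Lemma 2.4 to the functions $w\mapsto h^*(tU_0w)$, with $t$ in a sufficiently fine finite net of $[r_0/2,r_1]$. Their Lipschitz constants do not depend on $N$. Composing the embeddings and using the Lipschitz continuity of $h^*$ gives (16).

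Suppose that $\|x\|\le R_0$, $\|Sx\|>\delta_0$ and $\nabla h(x)=Uv$ with $v\in V_k$. Then $\|v\|\in[r_0/2,r_1]$ and $x\in\partial h^*(Uv)$. By (16), $\langle w-v,U^*x\rangle\le\varepsilon'$ whenever $\|w\|=\|v\|$. Taking the supremum over $w$ gives
$$\|v\|\,\|Sx\|-\langle v,Sx\rangle\le R\varepsilon'\le\delta_0\|v\|\,\|Sx\|.$$
Thus $x$ is $k$-aligned, and the induction of (a) applies.

(c) Here $U$ can be taken isometric. Then $Sx_k=\psi(v_k)|_V$ exactly, for some $v_k\in V_k$. For $k\le n$, the coefficients of $v_k$ vanish on the last two trees, so $L_{b-1}(Sx_k)=L_b(Sx_k)$. This identity passes to every $x$ in the linear span. For such $x$ we have $|z_b(Sx)-z_{b-1}(Sx)|=2$, so one of these two coordinates has modulus at least one. By (14), $\varphi(y)\ge1-\eta\varphi(y)-\kappa/8$. Hence $\varphi(y)\ge1/2$ and $r(x)\ge c_A\varepsilon/2$. $\square$

The threshold is visible in (15): small scales cost nothing precisely when $p\ge2\sigma$. We next show that, in $L^p$, this restriction cannot be removed.

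### 3.2. Acceleration below the threshold

Now let $E_1$ be a closed subspace of some $L^p(\mu)$, let $C\subset E_1$ be any nonempty closed convex set, and let $E_2$ be $\sigma$-uniformly smooth. Assume that
$$1<\sigma\le2\le p,\qquad s:=p/\sigma<2.$$
The auxiliary notation of Sect. 3.1 is no longer in force. Let $F=r^\sigma$, let $L>0$ satisfy (4), and let $K$ be as in Lemma 2.5.

An *$\ell$-cut* is an affine function
$$a(u)=\sum_i\lambda_i\big[F(w_i)+\langle\nabla F(w_i),u-w_i\rangle-\ell\big],\qquad\lambda_i\ge0,$$
formed from points at which $F$ and $\nabla F$ have been evaluated. Its *weight* is $|a|=\sum_i\lambda_i$. By convexity, $a\le|a|(F-\ell)$.

For $x\in C$, $\ell\in\mathbb R$ and $\eta,B>0$, the *task* $(x,\ell,\eta,B)$ is to produce one of the following:

- a point $v\in C$ with $F(v)\le\ell+\eta$ and $\Delta(x,v)\le3K^2B$;
- an $\ell$-cut $a$ with $a+\Delta(x,\cdot)\ge B$ on $C$.

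The *size* of the task is $T=B/B_\eta$, where $B_\eta=K^{-1}(\eta/2L)^s$.

Since $s<2$, we can fix $t\le1/8$ such that $1/t$ is an integer and
$$256Kt^{2-s}\le1/8.\tag{17}$$
Put
$$\Gamma=3K^3,\quad N=t^{-2}-t^{-1},\quad\vartheta=\frac{t^2}{24K^2\Gamma^N},\quad\alpha=\frac1{8Kt},\quad T_0=\frac1{\vartheta t^s},\quad\varsigma=\frac{\log2}{\log T_0}\in(0,1).$$

*Algorithm 3.5.* Nested inertial algorithm for a task $(x,\ell,\eta,B)$ of size $T\ge1$.

Set $w_0=x$. For $i=0,1,\dots$, apply at $w_i$ the elementary probe if $T\le T_0$, and the recursive probe otherwise. If the probe yields a point, return it. Otherwise it yields an $\ell$-cut $a_i$ and a number $\beta_i$. In that case, set
$$w_{i+1}=\Pi_CJ^{-1}(Jw_i-\nabla a_i),\qquad a=a_0+\dots+a_i.$$
If $\beta_0+\dots+\beta_i\ge B$, return $a$. Otherwise, if $\Delta(x,w_{i+1})>2KB$, return $a/2$. If neither holds, continue.

*Elementary probe at $w$.* Evaluate $F(w)$ and $\nabla F(w)$. Put
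$$a^0(u)=F(w)+\langle\nabla F(w),u-w\rangle-\ell,\qquad\lambda=2B_\eta/\eta,$$
and let $v$ minimize $\lambda(a^0)_++\Delta(w,\cdot)$ over $C$. The optimality condition provides $\lambda'\in[0,\lambda]$ with
$$v=\Pi_CJ^{-1}(Jw-\lambda'\nabla F(w)),\qquad\lambda'a^0(v)=\lambda\,a^0(v)_+.$$
If the minimum is at least $B_\eta$, yield the cut $\lambda'a^0$ and $\beta=B_\eta$. Otherwise yield $v$.

*Recursive probe at $w$.* Put $B^{(j)}=\Gamma^j\vartheta B$ and $\ell_j=\ell+(t^{-1}-(j+1)t)\eta$.

1. Solve the task $(w,\ell,\eta/t,B^{(0)})$. If it returns a cut, yield that cut and $\beta=B^{(0)}$. Otherwise call the returned point $v_0$.
2. For $j=1,\dots,N$, solve the task $(w,\ell_j,t\eta,B^{(j)})$. If it returns a point, call it $v_j$ and continue. If it returns an $\ell_j$-cut $a'$, stop and yield
$$\alpha\big(a'+|a'|(\ell_j-\ell)\big)\qquad\text{and}\qquad\beta=\frac{B^{(j)}}{128Kt^2}.\tag{18}$$
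3. If no cut has occurred, yield $v_N$.

*Remark 3.6.* Let $C=E_1$, and let $w'$ be the last iterate of the subtask that returned $a'$. Then $\nabla a'$ equals $Jw-Jw'$ or half of it. The step produced by (18) is therefore
$$Jw^+=Jw'+(\alpha'-1)(Jw'-Jw),\qquad\alpha'\in\{\alpha,\alpha/2\}.$$
This is the inertial step of (2), with a large parameter, applied across a block of iterations.

**Lemma 3.7.** *Algorithm 3.5 solves every task of size $T\ge1$ with at most $4T^{1-\varsigma}$ evaluations of $(F,\nabla F)$.*

*Proof.* We use induction on $\lfloor\log_2T\rfloor$. The subtasks of a recursive probe have sizes $t^sB^{(0)}/B_\eta$ and $t^{-s}B^{(j)}/B_\eta$. These lie in $[T/T_0,T/2]$, so the induction hypothesis applies to them when $T>T_0$.

*Step 1.* We claim that a probe at $w$ yields either a point $v\in C$ with
$$F(v)\le\ell+\eta,\qquad\Delta(w,v)\le B,\tag{19}$$
or an $\ell$-cut $\hat a$ and a number $\beta\in(0,B]$ with
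$$\hat a+\Delta(w,\cdot)\ge\beta\quad\text{on }C.\tag{20}$$

In the elementary probe, $v$ also minimizes $\lambda'a^0+\Delta(w,\cdot)$, with the same minimum value. This gives (20) when that value is at least $B_\eta$. Otherwise $a^0(v)<\eta/2$ and $\Delta(w,v)<B_\eta\le B$. Lemma 2.5(i) gives $L\|v-w\|^\sigma\le\eta/2$, and (19) follows from (4).

In the recursive probe, the claim is immediate for step 1. Each point $v_j$ satisfies
$$F(v_j)\le\ell_j+t\eta,\qquad\Delta(w,v_j)\le3K^2B^{(j)},$$
which gives (19) for $v_N$.

It remains to consider (18). Put $v=v_{j-1}$ and $\tilde a=a'+|a'|(\ell_j-\ell)$, which is an $\ell$-cut. We have $F(v)\le\ell_j+2t\eta$ and $\Delta(w,v)\le B^{(j)}/K$. Since $a'+\Delta(w,\cdot)\ge B^{(j)}$ on $C$,
$$B^{(j)}/2\le a'(v)\le2t\eta|a'|.\tag{21}$$
For $u\in C$, apply the same inequality at $(1-\tau)v+\tau u$, where $\tau=8t$. Lemma 2.5(iii) and $\ell_j-\ell\ge\eta/2$ give
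$$B^{(j)}\le2t\eta|a'|+\tau\big(\tilde a(u)-\eta|a'|/2\big)+B^{(j)}+K\tau^2\Delta(w,u).$$
By (21),
$$\tau\tilde a(u)+K\tau^2\Delta(w,u)\ge2t\eta|a'|\ge B^{(j)}/2.$$
Dividing by $K\tau^2$ gives (20) for the pair (18). The choice of $\vartheta$ ensures that $\beta\le B$.

*Step 2.* The numbers $\beta_i$ are bounded away from zero, so the main loop stops. By (5) and (20),
$$a(u)+\Delta(x,u)\ge\beta_0+\dots+\beta_i+\Delta(w_{i+1},u),\qquad u\in C.$$
This justifies the first stopping rule. If $\Delta(x,w_{i+1})>2KB$, Lemma 2.5(ii) gives
$$a(u)+2\Delta(x,u)\ge\Delta(x,u)+\Delta(w_{i+1},u)\ge2B,$$
so $a/2$ solves the task. If a point $v$ is found at $w_i$, then $\Delta(x,w_i)\le2KB$. By (19), $\Delta(x,v)\le K(2KB+B)\le3K^2B$.

*Step 3.* If $T\le T_0$, the number of evaluations is at most
$$\lceil T\rceil\le2T_0^\varsigma T^{1-\varsigma}=4T^{1-\varsigma}.$$
Let $T>T_0$. The subtasks of a probe that yields a number $\beta$ have total size at most
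$$\max\{t^s,\,256Kt^{2-s}\}\,\frac{\beta}{B_\eta}\le\frac{\beta}{8B_\eta},$$
by (17). Since $\sum_i\beta_i\le2B$, these probes contribute at most $T/4$ in total. A final probe that yields a point contributes at most $2t^{-s}B^{(N)}/B_\eta\le T/4$.

Thus the sizes $T_i'$ of the subtasks satisfy $\sum_iT_i'\le T/2$ and $T_i'\ge T/T_0$. The number of evaluations is at most
$$4\sum_i(T_i')^{1-\varsigma}\le4(T/T_0)^{-\varsigma}\,\frac T2=4T^{1-\varsigma}.\qquad\square$$

**Theorem 3.8.** *Let $1<\sigma\le2\le p<2\sigma$. Let $E_1$ be a closed subspace of $L^p(\mu)$, and let $E_2$ be strictly convex and $\sigma$-uniformly smooth. Suppose that $x_0\in C$, a constant $L>0$ satisfying (4), and $B>\min_{z\in\Omega}\Delta(x_0,z)$ are given. For each $n\ge4$, Algorithm 3.5 finds, with at most $n$ evaluations of $(F,\nabla F)$, a point $v\in C$ such that*
$$r(v)\le(2L)^{1/\sigma}(KB)^{1/p}\Big(\frac4n\Big)^{\frac1{p(1-\varsigma)}},$$
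*where $\varsigma=\varsigma(p,\sigma)\in(0,1)$. If $C=E_1$ and $x_0=0$, the evaluation points followed by $v$ form a dual span sequence.*

*Proof.* Choose $\eta$ so that the task $(x_0,0,\eta,B)$ has size $T=(n/4)^{1/(1-\varsigma)}$. Every $0$-cut is nonpositive on $\Omega$, so the choice of $B$ rules out a cut as the answer. Lemma 3.7 therefore gives a point $v$ with
$$F(v)\le\eta=2L(KB/T)^{1/s}.$$
This is the stated bound. If $C=E_1$, every new point is obtained by adding a combination of computed gradients to the image under $J$ of an earlier point. $\square$

*Remark 3.9.* Cuts at prescribed levels come from level methods [13], and the truncated linear model of the elementary probe appears in [3]. In Hilbert spaces, occasional long steps were shown to speed up gradient descent by Grimmer [9] and by Altschuler and Parrilo [2]. The mechanism used here needs no inner product. Refining the tolerance by a factor $t$ costs $t^{-p/\sigma}$, while the extrapolation it permits gains $t^{-2}$.

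## 4. Application

Define the best worst-case residual of dual span sequences by
$$\mathcal R_n(E_1,E_2)=\sup_{\text{normalized SFP}}\ \inf_{\text{dual span sequences}}\ \min_{k\le n}r(x_k).$$

**Corollary 4.1.** *Let $E_1=L^p[0,1]$ or $\ell^p$, and let $1<\sigma\le2\le p<\infty$. The following are equivalent.*

(i) *For every strictly convex, $\sigma$-uniformly smooth $E_2$, there is $c>0$ such that $\mathcal R_n(E_1,E_2)=O(n^{-1/p-c})$.*

(ii) $p<2\sigma$.

*If $p\ge2\sigma$, then $\mathcal R_n(E_1,\ell^\sigma(\ell^p))=n^{-1/p+o(1)}$, and the self-adaptive method without inertia attains this exponent.*

*Proof.* Theorem 3.8 shows that (ii) implies (i). If $p\ge2\sigma$, then $\beta=1/p$ in Theorem 3.4, and Lemma 2.3 supplies the matching upper bound. $\square$

By Lemma 2.2, the lower bound applies to (2) for every choice of its parameters, including unbounded or adaptive inertia.

The application in [21] concerns integral equations of the first kind with $E_1=E_2=L^p$. For this pair of spaces we obtain a weaker barrier, which holds for every $p>2$.

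**Corollary 4.2.** *Let $p>2$ and $E_1=E_2=L^p[0,1]$. For each $n\ge16$ there is a normalized SFP, with a finite-rank integral operator $A$, on which every dual span sequence has residual at least $n^{-2/p-o(1)}$ throughout the span of $x_0,\dots,x_n$.*

*Proof.* Apply Theorem 3.4(c) with $\sigma=p$, and embed $Y_p=\ell^p$ isometrically in $L^p[0,1]$. This leaves the function $r$ unchanged. $\square$

The space $L^p$ is 2-uniformly smooth, so the exponent in (3) is $1/2+1/p$. This exceeds $2/p$ for every $p>2$.

The construction also applies to mirror descent with momentum for smooth minimization.

**Corollary 4.3.** *Let $p\ge4$. For each $n\ge16$ there is a convex function $F$ on $\ell^p$, with 1-Lipschitz gradient and a minimizer in the unit ball, such that*
$$\min_{k\le n}F(x_k)-\min F\ge n^{-2/p-o(1)}$$
*whenever $x_0=0$ and $Jx_k\in\operatorname{span}\{\nabla F(x_i):i<k\}$.*

*Proof.* Take the problem of Theorem 3.4(a) with $\sigma=2$. The convex function $r^2$ satisfies (4), so its gradient is Lipschitz with a constant depending only on $p$. Divide $r^2$ by this constant. $\square$

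For comparison, the rate in Theorem 1.2 is $n^{-1-2/p}$.

## 5. Examples

*Example 5.1.* If $E_1$ contains a complemented copy of $\ell^p$, then $E_1^*$ contains a copy of $\ell^q$. Hence, for $p>2$, Theorem 3.4 applies to the Sobolev spaces $W^{k,p}(\mathbb R^N)$ and to the Schatten class $S_p$, under any equivalent smooth norm. With its usual norm, $W^{k,p}(\mathbb R^N)$ is also a subspace of an $L^p$ space, so Corollary 4.1 holds for it in full.

*Example 5.2.* For $E_1=\ell^p$ and $E_2=\ell^2(\ell^p)$, the residual exponents are as follows.

| $p$ | Without inertia (Lemma 2.3) | Best dual span exponent | With primal averaging, from (3) |
|---|---|---|---|
| $3$ | $1/3$ | in $(1/3,\,1/2]$ | $5/6$ |
| $4$ | $1/4$ | $1/4$ | $3/4$ |
| $6$ | $1/6$ | $1/6$ | $2/3$ |

## 6. Conclusion and final remarks

On $L^p$, $p\ge2$, and over the class of strictly convex, 2-uniformly smooth data spaces, dual span methods can improve the worst-case residual exponent exactly when $p<4$. For $p\ge4$, a faster method must leave the dual span when it chooses its evaluation points. By Theorem 3.4(c), averaging only the output is not enough.

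The lower bound is a worst-case statement, and the hard problem depends on $n$. It does not exclude gains on particular problems, such as those reported in [21]. It also does not cover methods that extrapolate in the primal space. Algorithm 3.5 serves to locate the threshold: its gain in the exponent is very small, it needs the bounds $L$ and $B$, and our count does not include its projections onto $C$ or its scalar searches.

Two questions remain open. The first is the exact dual span exponent for $2<p<2\sigma$. The second is the exponent for $E_1=E_2=L^p$ with $p>2$, which we have placed between $1/p$ and $2/p$, and strictly above $1/p$ when $p<4$.
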